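# A Short Proof of the Root-$n$ Bandwidth Rate for Local Linear Regression with Kernels of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Fan (1996) stated that their bandwidth selector has relative error $O_P(n^{-1/2})$ whenever three pilot quantities are estimated at prescribed rates. We give a self-contained proof for kernels of bounded variation and square-integrable weights supported in the interior of the design. A leave-one-out variance bound replaces their second-order expansions of the bias, the variance and the optimal bandwidth. The original statement allows kernels of unbounded variation, and we show that it is false in that generality.

*Key words and phrases.* Bandwidth selection, local linear regression, stability, convergence rate.

*Abbreviated title:* Root-$n$ bandwidth rate.

## 1 Introduction

The accuracy of a local linear estimator depends on its bandwidth, which must usually be chosen from the data. A selector is commonly judged by its relative distance from the bandwidth with the smallest mean integrated squared error.

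Selectors with relative error $O_P(n^{-1/2})$ were found by Hall et al. (1991) for density estimation and by Härdle, Hall and Marron (1992) for kernel regression. Fan and Gijbels (1995) proposed inserting pilot estimates into the exact conditional bias and variance of a local polynomial fit. Huang and Fan (1996, Theorem 3) stated that a refinement of this rule has the root-$n$ rate, provided that the error variance and two quadratic functionals are estimated well enough. Their argument expands the bias and variance to second order, expands the optimal bandwidth, and substitutes the pilots into the resulting formula. For the proof of the bandwidth expansion they refer to other work. Later, Fan and Huang (1999) gave the rates $n^{-2/7}$ and $n^{-2/5}$ for cubic and quintic pilots, and Huang and Fan (1999) treated the quadratic functionals.

Our proof never computes the optimal bandwidth. The true and estimated criteria are built from a few kernel averages over the design. We replace these averages by their expectations, and one variance bound controls the effect on both criteria. The two resulting functions have derivatives that agree to the required order, and convexity finishes the proof. The variance bound is a version of one due to Feldman and Vondrák (2018), proved with the covariance identity of Bousquet, Klochkov and Zhivotovskiy (2020). Chen, Syrgkanis and Austern (2022) use stability for a related purpose in semiparametric estimation. We also use the dyadic argument of Kim and Pollard (1990).

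We add two regularity conditions to the printed statement: the kernel has bounded variation, and the weight is square integrable. The first cannot be dropped. Necessity of the second is not claimed.

Section 2 records the exact bias and variance. Section 3 approximates the optimal bandwidth by a nonrandom one, Section 4 states the main theorem, and Section 5 states the counterexample. Proofs are in the Appendix.

## 2 Local polynomial fitting

We observe independent copies $(X_i,Y_i)$, $i\le n$, from the model
$$Y=m(X)+\sigma\varepsilon,\qquad E\varepsilon=0,\quad E\varepsilon^2=1,\quad\sigma>0,$$
where $X$ has density $f$ and is independent of $\varepsilon$. The local fit of degree $p$ at $x$ regresses $Y_i$ on $1,X_i-x,\dots,(X_i-x)^p$ with weights $K(u_i)$, where $u_i=(X_i-x)/h$. Write $\beta_j=m^{(j)}/j!$, $\mu_j=\int u^jK$, $\nu_0=\int K^2$, and
$$q(x,y)=\int_0^1(1-r)\,m''(x+ry)\,dr,$$
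so that $m(x+y)=m(x)+m'(x)y+y^2q(x,y)$. Put
$$S_j=\frac1{nh}\sum_iu_i^jK(u_i),\quad T_j=\frac1{nh}\sum_iu_i^jK^2(u_i),\quad R_j=\frac1{nh}\sum_iu_i^jK(u_i)\,q(x,X_i-x),$$
and collect these averages in the vector
$$A(x,h)=(S_0,\dots,S_5,T_0,T_1,T_2,R_2,R_3)=\frac1n\sum_ik_h(x,X_i-x).$$

Let $\Delta=S_0S_2-S_1^2$. The local linear estimator gives $Y_i$ the weight $K(u_i)(S_2-u_iS_1)/(nh\Delta)$. Its conditional bias and variance are therefore $h^2B$ and $\sigma^2V/(nh)$, where
$$B=\frac{S_2R_2-S_1R_3}{\Delta},\qquad V=\frac{S_2^2T_0-2S_1S_2T_1+S_1^2T_2}{\Delta^2}.$$

## 3 Asymptotic approximation

The optimal bandwidth $h_{OPT}$ is any minimizer over $H_n$ of
$$M(h)=\int\Big\{h^4B^2+\frac{\sigma^2V}{nh}\Big\}w(x)\,dx.$$
A criterion is taken to be infinite if $\Delta=0$ on a set of positive weight.

**Conditions (A):**

(A1) $m$ has five continuous derivatives on a neighborhood of $[a,b]$.

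(A2) $f$ is positive and has two continuous derivatives on that neighborhood.

(A3) $H_n\subset(0,\infty)$ is a compact interval containing $\gamma n^{-1/5}$ for a fixed $\gamma>0$, and $\max H_n\to0$.

(A4) $K$ is a symmetric probability density of bounded variation with compact support, scaled to lie in $[-1,1]$.

(A5) $w\ge0$ vanishes outside $[a,b]$, $\int w^2<\infty$, and $\theta_2=\int\beta_2^2w>0$.

The neighborhood in (A1)–(A2) and the positivity of $\theta_2$ are implicit in Huang and Fan (1996), who use interior kernel moments throughout $[a,b]$ and divide by $\theta_2$. Condition (A4) admits the uniform kernel as well as Lipschitz kernels.

Let $\bar A=EA$. Denote by $\bar M$ the nonrandom function obtained from $M$ on replacing $A$ by $\bar A$, and let $\bar h$ minimize it over $H_n$.

**Theorem 1** *Under Conditions (A), $h_{OPT}/\bar h-1=O_P(n^{-1/2})$.*

## 4 The bandwidth selector

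Let $\hat\beta_2,\hat\beta_3,\hat\beta_4$ come from a local fit of fixed degree $p\ge4$ with a nonrandom bandwidth $g\asymp n^{-1/10}$. This covers both degrees, 5 and 7, considered by Huang and Fan. Replacing $q(x,y)$ by $\hat\beta_2+\hat\beta_3y+\hat\beta_4y^2$ turns $B$ into
$$\hat B=\sum_{j=2}^4h^{j-2}\hat\beta_jc_j,\qquad c_j=\frac{S_2S_j-S_1S_{j+1}}{\Delta}.$$
Given an estimator $\hat\sigma^2$, let $\hat h_{OPT}$ be any minimizer over $H_n$ of
$$\hat M(h)=\int\Big\{h^4\hat B^2+\frac{\hat\sigma^2V}{nh}\Big\}w(x)\,dx.$$
This is the integrated criterion analyzed in their proof. Write $\hat\theta_2=\int\hat\beta_2^2w$, $\theta_{24}=\int\beta_2\beta_4w$ and $\hat\theta_{24}=\int\hat\beta_2\hat\beta_4w$.

**Theorem 2** *Suppose that Conditions (A) hold and that*
$$\hat\theta_2-\theta_2=O_P(n^{-1/2}),\quad\hat\sigma^2-\sigma^2=O_P(n^{-1/2}),\quad\hat\theta_{24}-\theta_{24}=O_P(n^{-1/10}).\tag{4.1}$$
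*Then*
$$\frac{\hat h_{OPT}-h_{OPT}}{h_{OPT}}=O_P(n^{-1/2}).$$

The rates (4.1) are those assumed in the original theorem. Its independence assumption and its lower bound on the candidate bandwidths are not needed.

## 5 A counterexample

Huang and Fan require the kernel to be bounded where (A4) requires bounded variation. The following result shows that boundedness is not enough. It plays no part in the proofs of Theorems 1 and 2.

**Proposition 1** *With uniform design and normal errors, there are a smooth $m$, a continuous $w$, ranges $H_n$, and a kernel that is Hölder continuous of every order below one, such that:*

*(i) Conditions (A) hold except for bounded variation, and (4.1) holds for $p=7$, a suitable $\hat\sigma^2$ and every $\sigma^2\in[1,2]$.*

*(ii) For every selector $\hat h$ there is a $\sigma^2\in[1,2]$ at which $\hat h/h_{OPT}-1$ is not $O_P(n^{-1/2})$.*

Part (ii) remains true if the selector may use a second independent sample of size $n$. Making $\hat\sigma^2$ independent of the pilot therefore does not help.

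## 6 Appendix

Put $\rho=n^{-1/5}$ and $h=t\rho$. Let $F(t),\hat F(t),G(t)$ be $n^{4/5}$ times $M(h),\hat M(h),\bar M(h)$. Let $\hat G$ be $\hat F$ with $A$ replaced by $\bar A$, the pilots and $\hat\sigma^2$ being kept. All bounds are uniform in $x\in[a,b]$, and $c,C$ denote positive constants.

The entries of $\bar A$ have the form
$$\int L(u)f(x+hu)\,du\qquad\text{or}\qquad\int L(u)\,q(x,hu)f(x+hu)\,du,$$
where $L$ has bounded variation. So $\bar A$ extends to a function with two bounded continuous derivatives in $h\in[-h_0,h_0]$, for a small $h_0>0$. Bars denote evaluation at $\bar A$. At $h=0$,
$$\bar\Delta=\mu_2f^2,\qquad\bar B=\mu_2\beta_2,\qquad\bar V=\nu_0/f,\qquad\bar c_j=\mu_j.\tag{6.1}$$

For the pilot, let $z_i=(X_i-x)/g$, $\pi(z)=(1,z,\dots,z^p)^T$, and
$$\Gamma=\frac1{ng}\sum_iK(z_i)\pi(z_i)\pi(z_i)^T,\qquad U=\frac1{ng^3}\sum_iK(z_i)\pi(z_i)\Big\{Y_i-\sum_{j=0}^4\beta_j(x)(X_i-x)^j\Big\}.$$
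The matrix $\Gamma_0=\int K\pi\pi^T$ is positive definite. The normal equations give
$$\hat\beta_j-\beta_j=g^{2-j}(\Gamma^{-1}U)_j,\qquad j=2,3,4.\tag{6.2}$$

**Lemma 1** *For each $\tau>0$, $A-\bar A=O_P(n^{-3/10})$ uniformly in $h\in[\tau\rho,h_0]$. Also $\Gamma=f\Gamma_0+o_P(1)$, $U=O_P(g^2)$, and $\hat\beta_j-\beta_j=O_P(g^{4-j})$.*

**Proof:** Simultaneously for all compactly supported $\psi$, with total variation $TV(\psi)$,
$$\Big|\frac1n\sum_i\psi(X_i)-E\psi(X)\Big|+\Big|\frac1n\sum_i\psi(X_i)\varepsilon_i\Big|\le O_P(n^{-1/2})\,TV(\psi).\tag{6.3}$$
Indeed, integration by parts reduces this to indicators of half-lines. For those, use the Kolmogorov–Smirnov bound and, given the design, Kolmogorov's maximal inequality.

The claims about $A$ and $\Gamma$ follow. In $U$, the errors contribute $O_P(n^{-1/2}g^{-3})=O_P(g^2)$ and the Taylor remainder contributes $O_P(g^3)$. Now use (6.2). $\square$

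Call a function $\phi(x)$ of the data *stable* if, whatever the data, resetting $(X_i,\varepsilon_i)$ to $(a,0)$ changes it by at most $Cn^{-1/2}(1+|\varepsilon_i|)$. Lipschitz functions of stable quantities are stable. For $h\asymp\rho$, the quantities $A,\Gamma,U$ are stable, because $nh$, $ng$ and $ng^3$ exceed $n^{1/2}$.

**Lemma 2** *Let $\phi$ be stable with $|\phi|\le C$. Let $k$ be nonrandom with $|k(x,y)|\le\kappa(y)$, where $\kappa$ vanishes outside $[-h_0,h_0]$. Put $\eta_i(x)=k(x,X_i-x)-Ek(x,X-x)$. Then*
$$E\Big|\frac1n\sum_i\int\phi\,\eta_i\,w\Big|\le Cn^{-1/2}\int\kappa.$$

**Proof:** We may take $\int\kappa=1$. The variable $e_i=\int|\eta_i|w$ depends only on $X_i$, and Jensen's inequality gives
$$Ee_i^2\le4\int\kappa(y)\,Ew^2(X-y)\,dy\le C.$$
Let $\zeta_i$ be $\int\phi\eta_iw$ with observation $i$ reset in $\phi$. The resetting changes the integral by at most $Cn^{-1/2}(1+|\varepsilon_i|)e_i$, so it suffices to show that $E(\sum_i\zeta_i)^2\le Cn$.

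We have $E\zeta_i^2\le C$. For $j\ne i$, let $\zeta_{ij}$ be $\zeta_i$ with observation $j$ also reset. Both $\zeta_i$ and $\zeta_{ij}$ have mean zero given all observations but the $i$th, and $\zeta_{ij}$ does not involve the $j$th. Hence
$$E\zeta_i\zeta_j=E(\zeta_i-\zeta_{ij})(\zeta_j-\zeta_{ji})\le C/n,$$
since $|\zeta_i-\zeta_{ij}|\le Cn^{-1/2}(1+|\varepsilon_j|)e_i$. $\square$

**Lemma 3** *Let $J\subset(0,\infty)$ be a compact interval, let $\bar t=\bar t_n\in J$ be nonrandom, and put $d=\sqrt n\,(t-\bar t)$. Let $\Phi(t,A)$ be any of $t^4B^2$, $t^4\hat B^2$ and $V/t$, and let*
$$W(t)=\int\{\Phi(t,A)-\Phi(t,\bar A)\}\,w.$$
*Then $W$ is continuous on $J$ with probability tending to one, and uniformly on $J$,*
$$n|W(t)-W(\bar t)|\le O_P(1)\,(1+|d|)^{3/2}.$$

**Proof:** By (6.2), $\Phi$ is a polynomial in $t,1/t,A,1/\Delta,\Gamma^{-1},U$ with coefficients bounded in $x$ and $n$. Multiply it by a smooth compactly supported function of $(A,\Gamma,U)$, supported where $\Delta\det\Gamma\ne0$ and equal to one near the compact set $\{(\bar A(x,0),f(x)\Gamma_0,0):x\in[a,b]\}$. By Lemma 1, this leaves $W$ unchanged with probability tending to one. We may thus assume that $\Phi$ and its derivatives up to order three are uniformly bounded.

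Write $Z_t=(A-\bar A)(x,t\rho)$ and $\Psi_t(z)=\Phi(t,\bar A+z)-\Phi(t,\bar A)$. Since $\Psi_t(0)=0$, for $s\neq t$ we have
$$\Psi_t(Z_t)-\Psi_s(Z_s)=\phi_1\cdot(Z_t-Z_s)+(t-s)\,\phi_2\cdot Z_t,$$
where
$$\phi_1=\int_0^1\nabla\Psi_s\big(Z_s+r(Z_t-Z_s)\big)\,dr,\qquad\phi_2=\int_0^1\frac{\nabla\Psi_t-\nabla\Psi_s}{t-s}(rZ_t)\,dr.$$
As $\bar A$ is Lipschitz in $t$, both are bounded Lipschitz functions of $(Z_s,Z_t,\Gamma,U)$, uniformly in $s$ and $t$. They are therefore stable.

For compactly supported $L$ of bounded variation,
$$\int\Big|\frac1hL\Big(\frac yh\Big)-\frac1{h'}L\Big(\frac y{h'}\Big)\Big|\,dy\le TV(uL)\,\Big|\log\frac h{h'}\Big|.\tag{6.4}$$
This follows by differentiating in $h$ when $L$ is smooth, and by mollification in general. So Lemma 2 applies to each coordinate of $Z_t-Z_s$ with $\int\kappa\le C|t-s|$, and to each coordinate of $Z_t$ with $\int\kappa\le C$. It gives
$$E|W(t)-W(s)|\le Cn^{-1/2}|t-s|.$$

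By (6.4) and dominated convergence, $W$ is continuous. Its variation $v_l$ on $\{t\in J:|d|\le2^l\}$ is thus an increasing limit of sums over dyadic partitions, and $Ev_l\le C2^l/n$. Consequently $n\sum_{l\ge0}2^{-3l/2}v_l=O_P(1)$. Take the least $l\ge 0$ with $|d|\le2^l$. $\square$

**Proof of Theorem 1:** We first confine the minimizers to a fixed interval. Let
$$G_0(t)=\mu_2^2\theta_2t^4+\frac{\sigma^2\nu_0}{t}\int\frac wf.$$
By (6.1), $G/G_0\to1$ uniformly on $H_n/\rho$. By Lemma 1, $F/G_0\to1$ in probability, uniformly on the part of that range where $t\ge\gamma$.

Fix a small $\tau>0$. By (6.3), with probability tending to one, at most $Cn\tau\rho$ design points lie within $\tau\rho$ of any $x$, where $C$ does not depend on $\tau$. The local linear weights sum to one. For $t\le\tau$, the Cauchy–Schwarz inequality shows that their squares sum to at least $1/(Cn\tau\rho)$, and so $F(t)\ge c/\tau$.

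Comparison with $t=\gamma$ now shows that, with probability tending to one, minimization of $F$ and $G$ can be restricted to a fixed compact interval $J\subset(0,\infty)$.

On $J$ we have $G''\to G_0''>0$ uniformly, because $\partial_t\bar A=\rho\,\partial_h\bar A$. Take $\bar t=\bar h/\rho$. Then $n\{G(t)-G(\bar t)\}\ge cd^2$ on $J\cap(H_n/\rho)$, also when $\bar t$ is an endpoint. Lemma 3 yields
$$n\{F(t)-F(\bar t)\}\ge cd^2-O_P(1)(1+|d|)^{3/2}.\tag{6.5}$$
At a minimizer of $F$ the left side is at most zero, so $d=O_P(1)$. $\square$

**Proof of Theorem 2:** By Lemma 1, $\hat B=\mu_2\beta_2+o_P(1)$ uniformly over $h\in H_n$ with $t\ge\gamma$. Since $\hat\sigma^2$ is consistent, the restriction to $J$ applies to $\hat F$ as well. Lemma 3 controls $\hat F-\hat G$. It therefore suffices to prove
$$\sup_J|\hat G'-G'|=O_P(n^{-1/2}).\tag{6.6}$$
For then (6.5) holds for $\hat F$, so $\hat h_{OPT}/\bar h-1=O_P(n^{-1/2})$, and Theorem 1 gives the result.

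Write $\mathcal O(r_n)$ for a term that, together with its $t$-derivative, is $O_P(r_n)$ uniformly on $J$. Symmetry of $K$ gives $\bar S_j(x,-h)=(-1)^j\bar S_j(x,h)$, and hence the same identity for $\bar c_j$. Thus
$$\bar c_2=\mu_2+\mathcal O(\rho^2),\qquad\bar c_3=\mathcal O(\rho),\qquad\bar c_4=\mu_4+\mathcal O(\rho^2).$$
By (A1), $q(x,hu)=\beta_2+\beta_3hu+\beta_4h^2u^2+\mathcal O(\rho^3)$ for $|u|\le1$. Therefore
$$\bar B=\sum_{j=2}^4h^{j-2}\beta_j\bar c_j+\mathcal O(\rho^3)=\mu_2\beta_2+\mu_4h^2\beta_4+e,\qquad e=\mathcal O(\rho^2).$$
The pilot bounds in Lemma 1 and $\rho^2g\asymp n^{-1/2}$ give, with the same $e$,
$$\sum_{j=2}^4h^{j-2}\hat\beta_j\bar c_j=\mu_2\hat\beta_2+\mu_4h^2\hat\beta_4+e+\mathcal O(n^{-1/2}).$$
Square the last two displays and subtract. Since $e(\hat\beta_2-\beta_2)=\mathcal O(\rho^3)$, integration gives
$$\hat G-G=t^4\big\{\mu_2^2(\hat\theta_2-\theta_2)+2\mu_2\mu_4h^2(\hat\theta_{24}-\theta_{24})\big\}+\frac{\hat\sigma^2-\sigma^2}{t}\int\bar Vw+\mathcal O(n^{-1/2}).$$
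By (4.1), every term is $\mathcal O(n^{-1/2})$. This proves (6.6). $\square$

**Proof of Proposition 1:** Let $X$ be uniform on $[0,1]$ and let $0<a<b<1$. Take a smooth $m$ that vanishes on an open interval $I\subset(a,b)$ and is not linear on $[a,b]$. Fix a smooth kernel $K_0$ satisfying (A4), and a smooth weight $w_0$ that is positive exactly on $(a,b)$. All pairs $(K,w)$ below satisfy
$$K_0/2\le K\le2K_0,\qquad w_0/2\le w\le2w_0,\qquad w=w_0\ \text{off }I.\tag{6.7}$$
Set $H_n=\rho J$, where the interior of the compact interval $J$ contains the minimizer of $G_0$ for all such pairs and all $\sigma^2\in[1,2]$.

*Step 1: every such pair satisfies (4.1).* Let $\hat\sigma^2$ be the mean of $Y_i^2$ over $X_i\in I$. Comparison with $K_0$ shows that $\Gamma^{-1}=O_P(1)$ uniformly. For $p=7$,
$$\delta_j:=\hat\beta_j-\beta_j=g^{2-j}(\Gamma^{-1}U_0)_j+O_P(g^{8-j}),$$
where $U_0$ is the part of $U$ due to the errors. Here $E|U_0|^2=O(n^{-1/2})$ and $E|\Gamma-\Gamma_0|^2=O(n^{-9/10})$. Hence $\int\delta_2^2w=O_P(n^{-1/2})$ and $\int\delta_2\delta_4w=O_P(n^{-3/10})$.

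The remaining terms in (4.1) have the form $\int\psi\delta_j$, with $\psi=\beta_2w_0$ or $\beta_4w_0$ smooth. Replacing $\Gamma$ by $\Gamma_0$ costs $O_P(n^{-1/2})$. Apart from the $O_P(g^{8-j})$ term, this leaves
$$\frac\sigma n\sum_i\varepsilon_i\,g^{-j}\int K(z)\,(\Gamma_0^{-1}\pi(z))_j\,\psi(X_i-gz)\,dz.$$
The coefficients of the $\varepsilon_i$ in the sum are bounded, because $K(\Gamma_0^{-1}\pi)_j$ is orthogonal to polynomials of degree below $j$. The display is thus $O_P(n^{-1/2})$, and (4.1) follows.

*Step 2: the slope for a smooth pair.* Fix a smooth pair $(K,w)$ and $\sigma_0^2\in(1,2)$. Define $G$ and $\bar t$ using $\sigma_0^2$, and now write $\Phi=t^4B^2+\sigma^2V/t$. By (6.3), $Z_t$ and $\partial_tZ_t$ are $O_P(n^{-3/10})$. At $\sigma=\sigma_0$, linearizing $F-G$ in $Z_t$ therefore has error $\mathcal O(n^{-3/5})$.

After the substitution $x=X_i-hu$, the linear term is the centered average of a smooth function of $(X_i,t,h)$. At $h=0$ this function is $-\sigma_0^2\nu_0w(X_i)/t$, since $B$ and $V$ are homogeneous in $A$ of degrees $0$ and $-1$. So (6.3) gives, uniformly on $J$,
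$$F'-G'=\frac{\sigma_0^2\nu_0}{t^2}\Big\{\frac1n\sum_iw(X_i)-\int w\Big\}+o_P(n^{-1/2}).$$
Also $\partial F'/\partial\sigma^2\to-\nu_0t^{-2}\int w$ uniformly in probability. By Chebyshev's inequality and (6.7), there is a $C_1$, *independent of $K,w,\sigma_0$*, such that for large $n$, with probability above $0.9$,
$$2\le\mp\sqrt n\,(F'-G')\le C\quad\text{on }J,\quad\text{for all }\sigma^2\in\Sigma_\pm:=\sigma_0^2\pm n^{-1/2}[C_1,2C_1].\tag{6.8}$$

*Step 3: a small perturbation creates a second well.* The function $Q(d)=n\{G(t)-G(\bar t)\}$ is at least $cd^2$, and it converges locally uniformly to some $c_0d^2$. Fix a large integer $N$ and define $D$ by $c_0D^2=\sqrt{2\log N}$. Choose distinct $d_1,\dots,d_N\in(D,D+1/D)$ and a nonzero smooth $\chi$ with compact support in $I$. Put
$$t_l=\bar t+d_l/\sqrt n,\qquad\Lambda=\sqrt n\log n,\qquad\lambda_l=\Lambda/(t_l\rho),\qquad\alpha=\alpha_0/\sqrt n,$$
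$$K^*(u)=K(u)\big[1+\alpha\{K(u)-\nu_0\}\cos\Lambda u\big],\qquad w^*(x)=w(x)+\chi(x)\sum_{l=1}^N\cos\lambda_lx.$$
The constant $\alpha_0$ is chosen below. Normalizing $K^*$ does not affect its criterion $F^*$. If $\chi$ is small and then $n$ is large, the relative changes in $K$ and $w$ are as small as we wish. So is $K^*-K$ in any given Hölder norm of order below one.

Changing $w$ alone changes $F$ by $O_P(\Lambda^{-3})$. This follows from three integrations by parts, since $\partial_x^rA=O_P(\rho^{-r})$.

Changing $K$ turns $A$ into $A+\alpha A_1+\alpha^2A_2$, where $EA_1=O(\Lambda^{-1})$ and $A_2$ has only $T$-coordinates. Bernstein's inequality on a polynomially fine grid gives $A_r-EA_r=O_P(n^{-3/10})$ uniformly in $(x,t)$. The change in $\Phi$ is therefore
$$\nabla\Phi(t,\bar A)\cdot(\alpha A_1+\alpha^2EA_2)+o_P(1/n).$$
At $\bar A$, the differential of $V$ is $dT_0-2\nu_0\,dS_0$. So the $\alpha^2$ term integrates to $\{c_1/t+o(1)\}/n$ for a constant $c_1$. The $\alpha$ term integrates to
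$$\frac\alpha n\sum_i\int\ell(X_i-hu,u)\cos(\Lambda u)\,w^*(X_i-hu)\,du,$$
where $\ell$ is smooth with bounded derivatives and vanishes for $|u|\ge1$. For $x$ in the support of $\chi$ we have $\bar B=0$, so $\ell(x,u)=2\sigma^2t^{-1}K(u)\{K(u)-\nu_0\}^2$.

The part $w$ of $w^*$ contributes $O(\alpha\Lambda^{-2})$. For the other parts, let
$$\zeta_l(y)=n^{-1/2}\sum_i\chi(X_i-y)e^{\mathrm i\lambda_lX_i}.$$
Since $E|\zeta_l'(y)|^2=O(1)$, we have $\zeta_l(hu)=\zeta_l(0)+o_P(1)$ uniformly. Let $\Omega$ be the cosine transform of $K(K-\nu_0)^2$, normalized so that $\Omega(0)=1$. Then $|\Omega|\le1$, and $\Omega$ vanishes at infinity. The product formula for cosines gives, uniformly over $t\in J$ and $\sigma^2\in\Sigma_\pm$,
$$n(F^*-F)=\frac{c_1}t+\Pi(d)+o_P(1),\qquad\Pi(d)=\sum_{l=1}^N\xi_l\,\Omega\Big(\frac{(d-d_l)\log n}{t_l}\Big),$$
where $\xi_l$ is a fixed multiple of $\alpha_0\operatorname{Re}\zeta_l(0)$.

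The frequencies separate as $n\to\infty$, and $E\zeta_l(0)\to0$. By the central limit theorem, $\alpha_0$ can be chosen so that the $\xi_l$ are asymptotically independent standard normal. For large $N$ and then large $n$, both $\max|\xi_l|$ and $-\min\xi_l$ lie within $1$ of $c_0D^2$ with probability above $0.9$. Uniformly in $d$, all but at most one term of $\Pi(d)$ are $o_P(1)$, and outside $(D,D+1/D)$ all are. Hence, with probability above $0.8$ and with $C$ independent of $D$:

- $Q+\Pi\ge-C$ everywhere;
- $Q+\Pi\ge cd^2-C$ for $d\le D$;
- $Q+\Pi\le C$ at $d=0$ and at some $d_l$.

Now add the slope (6.8), and consider $n\{F^*(t)-F(\bar t)\}-c_1/\bar t$. For $\sigma^2\in\Sigma_+$, it is at most $C-D$ at some $d_l$ and at least $-C$ for $d\le D$. For $\sigma^2\in\Sigma_-$, it is at most $C$ at $0$ and at least $D/2-C$ for $d\ge D/2$. Thus, for large $D$, there is a design event $\mathcal E$ of probability above $1/2$ on which every minimizer satisfies
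$$d>D\quad(\sigma^2\in\Sigma_+),\qquad d<D/2\quad(\sigma^2\in\Sigma_-).\tag{6.9}$$
We include in $\mathcal E$ a uniform positive lower bound on $\Delta$. The comparisons have a positive margin, so for this $n$, (6.9) survives sufficiently small uniform changes of the kernel and weight.

*Step 4: iteration.* Start with $(K_0,w_0)$ and the interval $[1,2]$. At stage $k$, take the oldest untreated interval and apply Steps 2 and 3 at its midpoint, with $D\ge k$. Take $n$ larger than before and so large that the interval contains $\Sigma_+$ and $\Sigma_-$, and add these two intervals to the list. Make the perturbations decrease so quickly that the limit pair satisfies (6.7) and every instance of (6.9), and that the kernels converge in every Hölder norm of order below one. Step 1 gives (i).

For (ii) we use the two-point method of Le Cam (1973). Given a selector, put $\hat d=\sqrt n(\hat h/\rho-\bar t)$. At any stage, one of $\mathcal E\cap\{\hat d\le3D/4\}$ and $\mathcal E\cap\{\hat d>3D/4\}$ has probability at least $1/4$ under $\sigma_0^2$. Under any $\sigma^2\in\Sigma_\pm$, the likelihood ratio of $\sigma_0^2$ to $\sigma^2$ has second moment
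$$\{1-(\sigma_0^2/\sigma^2-1)^2\}^{-n/2}\le C,$$
and a second sample only squares this. By the Cauchy–Schwarz inequality, the same event has probability at least $c$ throughout $\Sigma_\pm$, with $c$ independent of the stage.

Pass to $\Sigma_+$ in the first case and to $\Sigma_-$ in the second, and repeat. The nested intervals determine a value of $\sigma^2$. At that value, (6.9) gives
$$P\big(\sqrt n\,|\hat h/h_{OPT}-1|\ge cD\big)\ge c$$
along a subsequence on which $D\to\infty$. $\square$
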